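\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\sA}{\mathsf A}
\newcommand{\BX}{\mathbf X}
\newcommand{\Bu}{\mathbf u}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle_1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Critical Moment Exponents for Infinite Horizon Conditional McKean-Vlasov FBSDEs and Linear Quadratic Mean Field Games with Additive Noise and Regime Switching}
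\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far the $L^2$ theory of monotone infinite horizon forward-backward stochastic differential equations (FBSDEs) with regime switching extends to $L^p$. We treat conditional McKean-Vlasov systems with additive noise, a dissipative linear drift and two Lipschitz coupling maps. Suppose the couplings are monotone with angles $\theta_1<\pi/2$ and $\theta_2\le\pi/2$, and the drift has a scalar symmetric part if $\theta_2<\pi/2$. With $\Theta=\theta_1+\max\{\theta_1,\theta_2\}$, all such systems are $L^p$-stable, for a given $p>2$, if and only if $\Theta\le\pi/2$ or $p\le2/(1-\sin\Theta)$. For general dissipative linear drifts and cocoercive couplings of gain $L$, stability in every $L^p$ is guaranteed if and only if $L\le16$, and for $L>16$ we locate the critical value of $1-2/p$ within a factor $27/16$. The counterexamples are planar linear quadratic (LQ) mean field games. With two dissipative regimes, the equilibrium conditional mean can have bounded variance and polynomial tails of order arbitrarily close to $2$.
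\end{abstract}

\noindent\textbf{Keywords:} infinite horizon FBSDEs, Markovian switching, conditional McKean-Vlasov, critical moment exponent, heavy tails, mean field Nash equilibria

\medskip
\noindent\textbf{AMS Mathematics Subject Classification.} 93E20, 60H10, 49N10

\section{Introduction}

This work concerns the long-time moments of mean field equilibria in a randomly switching environment. Mean field games originate with Huang, Malham\'e and Caines \cite{HMC} and Lasry and Lions \cite{LL}. In the probabilistic approach \cite{CD}, equilibria are described by coupled FBSDEs. On an infinite horizon such equations are solved in exponentially weighted $L^2$ spaces; see \cite{PS,WY,BZ}. The infinite horizon LQ theory with regime switching also rests on mean-square stability; see \cite{WLZ,DWXZ}. For the $L^p$ theory of FBSDEs on a finite horizon we refer to \cite{Yong}.

The closest work to ours is that of Wei and Xu \cite{WX}. They prove well-posedness and stability for conditional McKean-Vlasov FBSDEs with Markovian switching under a domination-monotonicity condition, and apply this to LQ control and game problems. For the forward equation alone they obtain weighted $L^p$ estimates for all $p\ge2$ \cite[Corollary 3.4]{WX}. With additive noise, the dissipativity needed for these estimates does not depend on $p$. For the coupled system and the game they obtain $p=2$ \cite[Theorems 4.4 and 5.6]{WX}. Since they assume dissipativity in every regime, one might expect all higher moments to follow, at least for LQ problems with additive noise.

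We show that no exponent $p>2$ follows from their hypotheses, and we quantify what further information on the couplings yields. Throughout, the noise is additive and the drift is a dissipative linear term plus a coupling through the adjoint variable.

First, suppose that the couplings in the forward and backward equations turn increments by angles of at most $\theta_1<\pi/2$ and $\theta_2\le\pi/2$. If $\theta_2<\pi/2$, suppose also that the linear drift has a scalar symmetric part. The exact critical exponent of this class is
\begin{equation}\label{pstar}
p^*=\begin{cases}\infty,&\Theta\le\pi/2,\\[1mm] \dfrac2{1-\sin\Theta},&\Theta>\pi/2,\end{cases}
\qquad \Theta:=\theta_1+\max\{\theta_1,\theta_2\};
\end{equation}
see Theorems \ref{Th-angle} and \ref{Th-ex}. For LQ games with such a drift, whose coupling matrices have condition numbers at most $\varrho$, every moment is controlled if $\varrho\le3+2\sqrt2$. Beyond this value,
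$$p^*=\frac{2(\varrho+1)^2}{(\varrho-2\sqrt\varrho-1)^2}.$$

Second, for general dissipative linear drifts and possibly degenerate cocoercive couplings, the relevant quantity is a dimensionless gain $L$. Every moment is controlled if $L\le16$, and $16$ cannot be increased. For $L>16$, the critical value of $1-2/p$ lies between $4/\sqrt L$ and $27/(4\sqrt L)$; see Theorems \ref{Th-gain} and \ref{Th-ex}. We do not determine it exactly. Third, under constant noise and a small discount rate, the equilibria in our examples have polynomial tails (Theorem \ref{Th-tail}).

Heavy tails of Markov-modulated linear diffusions are well known \cite{dSY,BGM,AB}, as are those of feedback loops with random gains \cite{SB}. There the expanding dynamics are part of the data. For instance, an ergodic scalar switching Ornstein-Uhlenbeck process has polynomial tails exactly when some regime is repulsive \cite{dSY}. In our examples every regime is contracting, and the repulsion is created by optimization. The hazard of leaving a regime acts like a discount rate, and it is classical that discounting can destabilize optimal paths \cite{BN}. We are not aware of earlier sharp moment bounds for the systems considered here.

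To prove \eqref{pstar} we follow Burkholder's method of special functions \cite{Bur}, with a function that is concave in the adjoint variable. The angle $\arcsin(1-2/p)$ which appears is familiar from $L^p$-dissipativity \cite{CM}. The gain estimate uses analytic interpolation \cite{Stein} along a holomorphic deformation of the equation, in the spirit of \cite{Ast}. The elementary facts about angles and products of positive matrices go back to \cite{Str,Gus}.

Section 2 fixes the notation. Section 3 proves the $L^p$ estimates for nonlinear FBSDEs. Section 4 applies them to LQ games and constructs the examples.

\section{Preliminaries}

We use the setting of \cite{WX}. The probability space is a completed product $\Omega=\Omega^0\times\Omega^1$. The first factor carries a Brownian motion $W^0$ and an independent Markov chain $\alpha$ on $\mathbf M=\{1,\dots,m_0\}$, which generate the common filtration $\F^0=\{\cF^0_s\}$. The second carries a Brownian motion $W$. All three generate $\F=\{\cF_s\}$. Integrals against the compensated jump martingales of $\alpha$ are written $\int K\bullet\mathrm dM$. We allow $\Omega^1$ to be a single point.

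Let $\E^1$ denote integration over $\Omega^1$, let $\E^0_s=\E[\,\cdot\mid\cF^0_s]$, and let $\mathcal L^1_\xi$ be the conditional law of $\xi$ given the common randomness. On $\cF_s$-measurable variables, $\E^1=\E^0_s$. We view a square integrable $\R^n$-valued variable as a random element of $\mathcal H=L^2(\Omega^1;\R^n)$, and write
$$\ip\xi\eta=\E^1\langle\xi,\eta\rangle,\qquad\|\xi\|=\ip\xi\xi^{1/2}.$$
The Wasserstein distance satisfies $\mathbf w_2(\mathcal L^1_\xi,\mathcal L^1_\eta)\le\|\xi-\eta\|$. The angle between nonzero elements of $\mathcal H$ is denoted by $\angle(\xi,\eta)\in[0,\pi]$. It obeys the triangle inequality. Finally, $L^{p,\kappa}_\F(t,\infty)$ consists of the progressively measurable processes with $\E\int_t^\infty\e^{\kappa s}|\xi_s|^p\dd s<\infty$.

For a symmetric matrix $G\ge0$, we write $\cond G\le\varrho$ if $cI\le G\le\varrho cI$ for some $c\ge0$. The value $\varrho=\infty$ imposes no restriction. Put
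$$\theta(\varrho)=\arcsin\frac{\varrho-1}{\varrho+1},\qquad\theta(\infty)=\frac\pi2 .$$
Expanding $(G-cI)(\varrho cI-G)\ge0$ and using $\cos\theta(\varrho)=2\sqrt\varrho/(\varrho+1)$ gives the classical inequality
\begin{equation}\label{Kant}
\langle Gy,y\rangle\ge\cos\theta(\varrho)\,|Gy|\,|y|\qquad\text{if }\cond G\le\varrho .
\end{equation}
Also $|Gy|^2\le|G|\langle Gy,y\rangle$, where $|G|$ is the operator norm. Both inequalities hold for self-adjoint operators on $\mathcal H$ as well.

\section{Infinite horizon conditional McKean-Vlasov FBSDEs with Markovian switching---higher moments}

Fix $\kappa\in\R$ and consider, for $s\ge t$,
\begin{equation}\label{FBSDE}
\left\{\begin{aligned}
&\mathrm dX_s=\big[A(s,\alpha_s)X_s-g(s,Y_s,\mathcal L^1_{Y_s},\alpha_s)\big]\dd s+\sigma_s\dd W_s+\sigma^0_s\dd W^0_s,\\
&\mathrm dY_s=-\big[(\kappa I+A(s,\alpha_s)^\top)Y_s+h(s,X_s,\mathcal L^1_{X_s},\alpha_s)\big]\dd s\\
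&\qquad\qquad+Z_s\dd W_s+Z^0_s\dd W^0_s+K_s\bullet\mathrm dM_s,\\
&X_t\in L^2_{\cF_t}(\Omega;\R^n)\text{ given}.
\end{aligned}\right.
\end{equation}
Solutions are always taken with $X,Y\in L^{2,\kappa}_\F(t,\infty)$. For $\xi,\xi'\in L^2_{\cF_s}(\Omega;\R^n)$, write $\widehat\xi=\xi-\xi'$ and $\widehat g=g(s,\xi,\mathcal L^1_\xi,\alpha_s)-g(s,\xi',\mathcal L^1_{\xi'},\alpha_s)$, and define $\widehat h$ likewise. We assume (A1), together with one of (A2) and (A3).

\begin{description}
\item[(A1)] $A$ is bounded and $\F^0$-progressively measurable, and $A+A^\top+\kappa I\le-2aI$ for a constant $a>0$. The maps $g,h$ are progressively measurable and uniformly Lipschitz in the state and the measure (for $\mathbf w_2$). Their values at $(0,\delta_0)$, and $\sigma,\sigma^0$, belong to $L^{2,\kappa}_\F(0,\infty)$.

\item[(A2)] (Angle condition) There are $\theta_1\in[0,\pi/2)$ and $\theta_2\in[0,\pi/2]$ such that, for all $s,\xi,\xi'$, almost surely,
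$$\ip{\widehat g}{\widehat\xi}\ge\cos\theta_1\|\widehat g\|\|\widehat\xi\|,\qquad
\ip{\widehat h}{\widehat\xi}\ge\cos\theta_2\|\widehat h\|\|\widehat\xi\| .$$
If $\theta_2<\pi/2$, then $A+A^\top$ takes values in the multiples of $I$.

\item[(A3)] (Gain condition) There are $l_1,l_2>0$ such that, for all $s,\xi,\xi'$, almost surely,
$$\|\widehat g\|^2\le l_1\ip{\widehat g}{\widehat\xi},\qquad\|\widehat h\|^2\le l_2\ip{\widehat h}{\widehat\xi}.$$
We call $L:=l_1l_2/a^2$ the gain.
\end{description}

\begin{remark}\label{Re-WX}
These systems fall within \cite[Theorem 4.4]{WX}, and so are uniquely solvable. To see this, multiply $Y$ by a small constant. This makes the Lipschitz constant of $h$ small without changing $X$, $\theta_1$, $\theta_2$ or $L$. The hypotheses of that theorem then hold with $\kappa_x=-2a-\kappa$, $\kappa_y=\kappa/2-a$, $\kappa_{x\mu}=\kappa_{y\nu}=0$, the dominating function $|\widehat g|^2$, and $\beta_1$ small.
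\end{remark}

\begin{definition}
System \eqref{FBSDE} is \emph{$L^p$-stable} if there are $C,c>0$ such that any two solutions starting at any time $t$ satisfy, for $s\ge t$,
\begin{equation}\label{stab}
\e^{p\kappa s/2}\,\E\big[\|X_s-X'_s\|^p+\|Y_s-Y'_s\|^p\big]\le C\e^{-c(s-t)}\e^{p\kappa t/2}\,\E\|X_t-X'_t\|^p .
\end{equation}
\end{definition}

In particular, \eqref{stab} controls the $p$-th moment of $\mathbf w_2(\mathcal L^1_{X_s},\mathcal L^1_{X'_s})$. The weight $p\kappa/2$ is the natural one: when $g=0$, the estimate for $X$ holds for every $p$. The main results of this section are the following.

\begin{theorem}\label{Th-angle}
Assume {\rm(A1)} and {\rm(A2)}, and define $p^*$ by \eqref{pstar}. Then \eqref{FBSDE} is $L^p$-stable for every finite $p$ with $2<p\le p^*$.
\end{theorem}

\begin{theorem}\label{Th-gain}
Assume {\rm(A1)} and {\rm(A3)}. Then \eqref{FBSDE} is $L^p$-stable for every finite $p>2$ with $1-2/p<4/\sqrt L$. In particular, it is $L^p$-stable for all finite $p>2$ if $L\le16$.
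\end{theorem}

In both theorems the constants are independent of the dimension and of the Markov chain. To prepare for the proofs, put $\sA_s=A(s,\alpha_s)+\frac\kappa2I$. Let $x,y,v,w$ be the differences of $X,Y,g,h$ along two solutions, each multiplied by $\e^{\kappa s/2}$. These processes belong to $L^{2,0}_\F(t,\infty)$ and satisfy
\begin{equation}\label{sys}
\dot x_s=\sA_sx_s-v_s,\qquad \mathrm dy_s=-(\sA_s^\top y_s+w_s)\dd s+\mathrm dN_s .
\end{equation}
Here $N$ is a sum of stochastic integrals, and is an $L^2$-continuous martingale. Under either (A2) or (A3), there is $l>0$ such that, almost everywhere,
\begin{equation}\label{basic}
\|v\|^2\le l\ip vy,\qquad\ip wx\ge0,\qquad\|w\|\le l\|x\| .
\end{equation}
The proofs use only \eqref{sys}, \eqref{basic}, the assumptions on $A$, and the inequalities that (A2) or (A3) gives for the pairs $(v,y)$ and $(w,x)$.

Let $\Psi(r,s)$ be the transition matrix of $\sA$, so that $|\Psi(r,s)|\le\e^{-a(r-s)}$ for $r\ge s$. We need the following bounded operator on $L^{2,0}_\F(t,\infty)$ and its adjoint:
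$$(\mathcal Gv)_s=\int_t^s\Psi(s,r)v_r\dd r,\qquad
(\mathcal G^*w)_s=\E\Big[\int_s^\infty\Psi(r,s)^\top w_r\dd r\Bigm|\cF_s\Big].$$
There are $T_j\to\infty$ with $\E[|x_{T_j}|^2+|y_{T_j}|^2]\to0$. By variation of constants and martingale representation, \eqref{sys} is therefore equivalent to
\begin{equation}\label{mild}
x=\Psi(\cdot,t)x_t-\mathcal Gv,\qquad y=\mathcal G^*w .
\end{equation}

\begin{lemma}\label{Le-apriori}
Every square integrable solution of \eqref{sys} satisfies
\begin{equation}\label{ident}
\ip{x_s}{y_s}=\E^0_s\int_s^\infty\big[\ip{v_r}{y_r}+\ip{w_r}{x_r}\big]\dd r,\qquad
\|y_s\|^2\le\frac1{2a}\E^0_s\int_s^\infty\|w_r\|^2\dd r .
\end{equation}
If \eqref{basic} holds, there are constants $C_0=C_0(a,l)$ and $C'$ such that, for $r\ge s\ge t$, almost surely,
\begin{equation}\label{comp}
\|y_s\|\le C_0\|x_s\|,\qquad\e^{-C'(r-s)}\|x_s\|\le\|x_r\|\le\e^{C'(r-s)}\|x_s\| .
\end{equation}
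\end{lemma}

\begin{proof}
Apply It\^o's formula to $\langle x,y\rangle$ on $[s,T_j]$ and let $j\to\infty$ to get the identity in \eqref{ident}. The inequality follows from \eqref{mild} and the Cauchy-Schwarz inequality.

Next, $\frac{\mathrm d}{\mathrm dr}\|x\|^2\le-a\|x\|^2+a^{-1}\|v\|^2$. By \eqref{basic} and \eqref{ident}, $\E^0_s\int_s^\infty\|v\|^2\dd r\le l\ip{x_s}{y_s}$. Hence
$$\|y_s\|^2\le\frac{l^2}{2a}\E^0_s\int_s^\infty\|x_r\|^2\dd r\le\frac{l^2}{2a}\Big(\frac1a\|x_s\|^2+\frac l{a^2}\|x_s\|\|y_s\|\Big),$$
which gives $C_0$. Now $\|v\|\le l\|y\|\le lC_0\|x\|$, and Gronwall's inequality completes the proof.
\end{proof}

Thus no integrability is lost on bounded time intervals. Any failure of \eqref{stab} is a long-time effect.

For $p\ge2$, $c_1\in\R$, $c_2\ge0$ and $c_3\in\{0,1\}$, define on $(\mathcal H\setminus\{0\})\times\mathcal H$
\begin{equation}\label{U}
U(x,y)=\|x\|^{p-2}\big(c_1\ip xy-c_2D(x,y)\big),\qquad D(x,y)=\big(\|x\|^2\|y\|^2-c_3\ip xy^2\big)^{1/2}.
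\end{equation}
The gradients $U_x,U_y$ are computed with the convention that $\nabla D=0$ where $D=0$.

\begin{lemma}\label{Le-Ito}
Assume \eqref{sys} and \eqref{basic}. Suppose that $c_2=0$ or that $\sA+\sA^\top$ is a multiple of $I$. Let $t\le s\le T$, and let $E\in\cF^0_s$ be an event on which $\|x_s\|$ and $1/\|x_s\|$ are bounded. Then
$$\E\big[\mathbf 1_EU(x_T,y_T)\big]\le\E\Big[\mathbf 1_E\Big(U(x_s,y_s)+\int_s^T\mathscr DU_r\dd r\Big)\Big],$$
where
$$\mathscr DU=(p-2)\frac{\ip{\sA x}x}{\|x\|^2}\,U-\ip{U_x}v-\ip{U_y}w .$$
\end{lemma}

\begin{proof}
Let $U^\varepsilon$ be obtained by replacing $D$ with $(D^2+\varepsilon)^{1/2}$. Since $D^2$ is a nonnegative quadratic form in $y$, the function $U^\varepsilon$ is concave in $y$. By \eqref{comp}, $\|x\|$, $1/\|x\|$ and $\|y\|$ are bounded on $E\times[s,T]$. The gradients of $U^\varepsilon$ are bounded and Lipschitz on such a region. For a partition $\{s_j\}$ of $[s,T]$, concavity gives
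\begin{align*}
U^\varepsilon(x_{s_{j+1}},y_{s_{j+1}})-U^\varepsilon(x_{s_j},y_{s_j})
\le{}&\int_{s_j}^{s_{j+1}}\ip{U^\varepsilon_x(x_r,y_{s_{j+1}})}{\dot x_r}\dd r\\
&+\ip{U^\varepsilon_y(x_{s_j},y_{s_j})}{y_{s_{j+1}}-y_{s_j}} .
\end{align*}
The variable $\mathbf 1_EU^\varepsilon_y(x_{s_j},y_{s_j})$ is a combination of $x_{s_j}$ and $y_{s_j}$ with bounded $\cF^0_{s_j}$-measurable coefficients. So the increment of $N$ contributes nothing to the expectation.

Sum over $j$ and let the mesh tend to zero, using the $L^2$-continuity of $x$ and $y$. Then let $\varepsilon\to0$. Dominated convergence applies because $D$ is Lipschitz on bounded sets and $\nabla(D^2)=0$ where $D=0$. We obtain the asserted inequality with the integrand
$$\ip{U_x}{\sA x-v}-\ip{U_y}{\sA^\top y+w}.$$
If $c_2=0$, direct differentiation shows that this equals $\mathscr DU$. Otherwise, the skew-symmetric part of $\sA$ contributes nothing, since $U^\varepsilon$ is invariant under simultaneous rotations of $x$ and $y$. The scalar part gives the stated term, since $\ip{U_x}x=(p-1)U$ and $\ip{U_y}y=U$.
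\end{proof}

\begin{proof}[Proof of Theorem \ref{Th-angle}]
Put $\theta=\max\{\theta_1,\theta_2\}$. Lemma \ref{Le-Ito} applies with $c_2=\cos\theta$, because either $\theta=\pi/2$ or $\sA+\sA^\top$ is scalar. By \eqref{comp}, we may disregard the event where $x$ vanishes.

\emph{Step 1. The angle between $x$ and $y$ is at most $\theta$.} Let $V=\ip xy-\cos\theta\|x\|\|y\|$, which has the form \eqref{U} with exponent $2$. By (A2),
$$\ip{V_x}v\ge\ip yv-\cos\theta\|y\|\|v\|\ge0,\qquad\ip{V_y}w\ge\ip xw-\cos\theta\|x\|\|w\|\ge0 .$$
Hence $\E[\mathbf 1_EV(x_s,y_s)]\ge\E[\mathbf 1_EV(x_{T_j},y_{T_j})]\to0$ for all $E$ as in Lemma \ref{Le-Ito}. So $V(x_s,y_s)\ge0$ almost surely.

\emph{Step 2. The special function.} Take $c_1=\sin\theta$, $c_2=\cos\theta$ and $c_3=1$ in \eqref{U}, that is,
$$U(x,y)=\|x\|^{p-1}\|y\|\sin\big(\theta-\angle(x,y)\big).$$
By Step 1, $U\ge0$ along the solution. We claim that
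\begin{equation}\label{signs}
\ip{U_y}w\ge0,\qquad\ip{U_x}v\ge0 .
\end{equation}
By homogeneity, assume $\|x\|=1$. If $y$ is a nonnegative multiple of $x$, then $U_y=\sin\theta\,x$ and $U_x=(p-1)\sin\theta\,y$, and \eqref{signs} is clear. Otherwise write $y=\rho(\cos\varphi\,x+\sin\varphi\,\mathbf n)$, where $\rho>0$, $0<\varphi\le\theta$, and $\mathbf n$ is a unit vector orthogonal to $x$. With $\beta=\frac\pi2-\theta+\varphi\in(0,\frac\pi2]$, differentiation gives
\begin{equation}\label{grad}
U=\rho\cos\beta,\qquad U_y=\sin\theta\,x-\cos\theta\,\mathbf n,\qquad U_x=\rho\big((p-1)\cos\beta\,x+\sin\beta\,\mathbf n\big).
\end{equation}
Since $\angle(U_y,x)=\frac\pi2-\theta$, and $\angle(x,w)\le\theta$ when $w\ne0$, the first inequality in \eqref{signs} follows.

In the plane with basis $(x,\mathbf n)$, the vector $U_x$ has polar angle $\beta-\chi$, where $\chi\in[0,\frac\pi2)$ and
$$\sin\chi=\frac{(p-2)\sin\beta\cos\beta}{\sqrt{(p-1)^2\cos^2\beta+\sin^2\beta}}\le\frac{p-2}p .$$
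The last step is the Cauchy-Schwarz inequality for the vectors $((p-1)\cos\beta,\sin\beta)$ and $(\sin\beta,\cos\beta)$. Since $p\le p^*$, we get $\chi\le\pi-\Theta$. The signed angle from $y$ to $U_x$ is $\beta-\chi-\varphi=\frac\pi2-\theta-\chi$, and
$$-\Big(\frac\pi2-\theta_1\Big)\le\frac\pi2-\theta-\chi\le\frac\pi2-\theta_1 .$$
As $\angle(y,v)\le\theta_1$ when $v\ne0$, the second inequality in \eqref{signs} follows. Consequently,
\begin{equation}\label{DU}
\mathscr DU\le-(p-2)aU-\ip{U_x}v .
\end{equation}

\emph{Step 3. Recovering the moment.} Again let $\|x\|=1$, and suppose $\ip xv<0$. Then $y$ is not a nonnegative multiple of $x$, so \eqref{grad} applies. The inequality $\ip vy\ge\rho\cos\theta_1\|v\|$ forces $\ip v{\mathbf n}\ge\cos\theta_1\|v\|$. Since $\rho\sin\beta\ge\rho-U$, we get
$$\ip{U_x}v\ge-(p-1)U\|v\|+(\rho-U)\cos\theta_1\|v\|\ge\rho\cos\theta_1\|v\|-pU\|v\| .$$
Together with $\|v\|\le l\rho\le lC_0$, this bounds $\|v\|^2$ by a constant multiple of $U+\ip{U_x}v$. Moreover $-\ip xv\le\frac a2+\frac1{2a}\|v\|^2$. Hence, whatever the sign of $\ip xv$ and the size of $\|x\|$,
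$$\frac{\mathrm d}{\mathrm ds}\|x\|^p\le-\frac{pa}2\|x\|^p+C_1\big(U+\ip{U_x}v\big),\qquad C_1=C_1(p,a,l,\theta_1).$$

Put $c=(p-2)a/2$ and $\eta=\min\{1,c\}/C_1$. For $E=\{1/j\le\|x_t\|\le j\}$, define
$$f(s)=\E\big[\mathbf 1_E\big(U(x_s,y_s)+\eta\|x_s\|^p\big)\big]\ge0 .$$
Lemma \ref{Le-Ito} and \eqref{DU} give $f(T)\le f(s)-c\int_s^Tf(r)\dd r$ for all $t\le s\le T$. Thus $f$ is nonincreasing and $(1+c(T-s))f(T)\le f(s)$. Iterating over fine partitions yields $f(s)\le\e^{-c(s-t)}f(t)$. Finally, use $0\le U\le C_0\|x\|^p$ and $\|y\|\le C_0\|x\|$, and let $j\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th-gain}]
By \eqref{comp}, it suffices to estimate $x$.

\emph{Step 1. A pathwise bound.} From \eqref{ident} and (A3), $\|y\|^2\le\frac{l_2}{2a}\ip xy$. Suppose $\ip xv<0$. Then $x,y,v$ are nonzero, and $\varphi_1=\angle(x,y)$ and $\varphi_2=\angle(y,v)$ lie in $[0,\pi/2]$. We have $\|y\|\le\frac{l_2}{2a}\cos\varphi_1\|x\|$ and $\|v\|\le l_1\cos\varphi_2\|y\|$. The cosines of the angles of a triangle have product at most $1/8$, so
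$$-\ip xv\le\frac{l_1l_2}{2a}\cos\varphi_1\cos\varphi_2\cos(\pi-\varphi_1-\varphi_2)\|x\|^2\le\frac{aL}{16}\|x\|^2 .$$
Therefore, almost surely,
\begin{equation}\label{path}
\|x_s\|\le\e^{-a(1-L/16)(s-t)}\|x_t\| .
\end{equation}
This proves the theorem for $L<16$. From now on let $L\ge16$.

\emph{Step 2. A holomorphic family of solutions.} Multiplying $(y,w)$ by $\sqrt{l_1/l_2}$, we may assume $l_1=l_2=l=a\sqrt L$. Take $E\in\cF^0_t$ on which $1/\|x_t\|$ is bounded, and multiply the whole system by $\mathbf 1_E/\|x_t\|$. Then $\|x_t\|=\mathbf 1_E$. It suffices to prove
\begin{equation}\label{goal}
\E\|x_s\|^p\le C\e^{-c(s-t)}\PP(E),
\end{equation}
since varying $E$ then gives $\E^0_t\|x_s\|^p\le C\e^{-c(s-t)}\|x_t\|^p$ for the original system.

Put
$$\tilde v=\frac v{\|v\|},\quad d_1=\frac{\ip vy}{\|v\|^2}-\frac1l,\qquad\tilde w=\frac w{\|w\|},\quad d_2=\frac{\ip wx}{\|w\|^2}-\frac1l,$$
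with $\tilde v=0$, $d_1=0$ where $\|v\|=0$, and likewise for $w$. By (A3), $d_1,d_2\ge0$. On the space of complex scalar $\F^0$-progressive square integrable processes, define the bounded operator $\mathcal K\phi=\ip{\mathcal G(\phi\tilde v)}{\tilde w}$, where the pairing is extended bilinearly. Its adjoint is $\mathcal K^*\phi=\ip{\mathcal G^*(\phi\tilde w)}{\tilde v}$. The operator
$$\mathcal T=\begin{pmatrix}d_1&0\\0&d_2\end{pmatrix}+\begin{pmatrix}0&-\mathcal K^*\\\mathcal K&0\end{pmatrix}$$
is the sum of a nonnegative self-adjoint multiplication operator and a bounded skew-adjoint operator. For $\re z>0$, both $z+\mathcal T$ and its adjoint are bounded below by $\re z$. So $(z+\mathcal T)^{-1}$ exists, is holomorphic in $z$, and has norm at most $1/\re z$. Define
\begin{gather*}
(\phi_1^z,\phi_2^z)=(z+\mathcal T)^{-1}\big(0,\ip{\Psi(\cdot,t)x_t}{\tilde w}\big),\\
v^z=\phi^z_1\tilde v,\qquad w^z=\phi^z_2\tilde w,\qquad x^z=\Psi(\cdot,t)x_t-\mathcal Gv^z,\qquad y^z=\mathcal G^*w^z .
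\end{gather*}
The resolvent equation reads
\begin{equation}\label{res}
(z+d_1)\phi^z_1=\ip{y^z}{\tilde v},\qquad(z+d_2)\phi^z_2=\ip{x^z}{\tilde w}.
\end{equation}
For $z=1/l$ it is solved by $(\|v\|,\|w\|)$, so $x^{1/l}=x$. The resolvent bound gives
\begin{equation}\label{left}
\big(\E\|x^z_s\|^2\big)^{1/2}\le\Big(1+\frac1{2a\re z}\Big)\PP(E)^{1/2}.
\end{equation}
By \eqref{res}, we also have
$$\re\ip{v^z}{\overline{y^z}}\ge\re z\,\|v^z\|^2,\qquad\re\ip{w^z}{\overline{x^z}}\ge\re z\,\|w^z\|^2 .$$
Viewed in $\R^{2n}$, the deformed processes thus solve \eqref{sys} and satisfy the gain condition with $l_1=l_2=1/\re z$. By \eqref{path}, almost surely,
\begin{equation}\label{right}
\|x^z_s\|\le\exp\big\{-a\big(1-(4a\re z)^{-2}\big)(s-t)\big\}.
\end{equation}

\emph{Step 3. Interpolation.} Let $\gamma=1-2/p$. By assumption, $\gamma/(4a)<1/l\le1/(4a)$. Choose $z_1>1/(4a)$ with $\gamma z_1<1/l$, and define $z_0$ by $(1-\gamma)z_0+\gamma z_1=1/l$. Then $0<z_0<1/l<z_1$.

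Let $p'=p/(p-1)$, and let $\eta$ be a simple $\mathcal H$-valued variable on $\Omega^0$ with $\E\|\eta\|^{p'}=1$. Put
$$F(z)=\E\Big[\mathbf 1_{\{\eta\ne0\}}\|\eta\|^{p'r(z)-1}\ip{x^z_s}\eta\Big],\qquad r(z)=\frac12+\frac{z-z_0}{2(z_1-z_0)} .$$
This function is bounded and holomorphic on $z_0\le\re z\le z_1$, and $F(1/l)=\E\ip{x_s}\eta$. On $\re z=z_0$, $|F|$ is at most the right side of \eqref{left}. On $\re z=z_1$, it is at most the right side of \eqref{right}, which decays exponentially in $s-t$. The three lines theorem gives
$$|\E\ip{x_s}\eta|\le C\,\PP(E)^{1/p}\e^{-c(s-t)}.$$
Taking the supremum over $\eta$ proves \eqref{goal}.
\end{proof}

\section{Infinite horizon linear quadratic mean field games with common noise and regime switching}

We now apply these estimates to LQ games, and then use such games to show how far they can be improved.

\subsection{Moments of the equilibrium}

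Fix $k\ge-1$. Given $\F^0$-adapted processes $(\BX,\Bu)$, a player chooses $u\in L^{2,\kappa}_\F(t,\infty)$ to control
$$\mathrm dX_s=(AX_s+Bu_s+kB\Bu_s)\dd s+\sigma_s\dd W_s+\sigma^0_s\dd W^0_s$$
and to minimize
$$\frac12\E\int_t^\infty\e^{\kappa s}\big[\langle QX_s,X_s\rangle+2\langle\bar Q\BX_s,X_s\rangle+\langle Ru_s,u_s\rangle+2\langle\bar R\Bu_s,u_s\rangle\big]\dd s .$$

\noindent\textbf{Problem (G).} Find $(\BX,\Bu)$ and an optimal pair $(X,u)$ with $\E^0_s[X_s]=\BX_s$ and $\E^0_s[u_s]=\Bu_s$.

\medskip
We assume that $A,\sigma,\sigma^0$ satisfy (A1), and that all coefficient matrices of the state and control are bounded and $\F^0$-progressively measurable. The weights are symmetric, $Q\ge0$ and $Q+\bar Q\ge0$, and $R$ and $R+\bar R$ are uniformly positive definite.

Multiplying the cost by a small constant does not change the equilibrium, and places the game under \cite[Theorem 5.6]{WX}, with the constants of Remark \ref{Re-WX}. By that theorem there is a unique equilibrium. Its Hamiltonian system is \eqref{FBSDE} with
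$$g=G^1(Y-\E^1Y)+G^2\E^1Y,\qquad h=H^1(X-\E^1X)+H^2\E^1X,$$
where the coupling matrices are
$$G^1=BR^{-1}B^\top,\quad G^2=(1+k)B(R+\bar R)^{-1}B^\top,\quad H^1=Q,\quad H^2=Q+\bar Q .$$
We consider two conditions, each required for $j=1,2$.

\begin{description}
\item[(H1)] $\cond G^j\le\varrho_1<\infty$ and $\cond H^j\le\varrho_2\le\infty$ almost everywhere. If $\varrho_2<\infty$, then $A+A^\top$ is a multiple of $I$. Here $p^*$ is given by \eqref{pstar} with $\theta_1=\theta(\varrho_1)$ and $\theta_2=\theta(\varrho_2)$.
\item[(H2)] $\operatorname{ess\,sup}|G^j|\cdot\operatorname{ess\,sup}|H^j|\le La^2$, where $L>0$.
\end{description}

\begin{corollary}\label{Cor}
Let $2<p<\infty$. Assume either {\rm(H1)} and $p\le p^*$, or {\rm(H2)} and $1-2/p<4/\sqrt L$. Then equilibria from different initial states satisfy \eqref{stab}, with the Euclidean norm in place of $\|\cdot\|$.
\end{corollary}

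\begin{proof}
The pairs $(x-\E^1x,\,y-\E^1y)$ and $(\E^1x,\E^1y)$ each solve \eqref{sys}, with linear couplings $(G^1,H^1)$ and $(G^2,H^2)$ respectively. By \eqref{Kant} and the inequality after it, the angle or gain inequalities hold pointwise. Regard $W$ as part of the common noise, so that $\Omega^1$ is a point and $\|\cdot\|=|\cdot|$. Apply Theorem \ref{Th-angle} or \ref{Th-gain} to each pair and add the estimates.
\end{proof}

If $\varrho_2\le\varrho_1=\varrho$, this gives the exponent displayed in the introduction. If $\varrho_2=\infty$, the dissipative drift and the nonnegative state weights are arbitrary, and $p^*=2(\varrho_1+1)/(\sqrt{\varrho_1}-1)^2$. If $n=1$, all moments are controlled.

\subsection{Sharpness and polynomial tails}

For $L>16$, define $\tau\in(\frac12,1)$ and $\Gamma(L)$ by
\begin{equation}\label{Gamma}
L=\frac{(1+2\tau)^2}{\tau(1-\tau)},\qquad\Gamma(L)=\frac{(1+2\tau)^2}4\sqrt{\frac{1-\tau}\tau}=\frac{(1+2\tau)^3}{4\tau\sqrt L}.
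\end{equation}
Logarithmic differentiation shows that, as $\tau$ runs from $\frac12$ to $1$, $L$ increases from $16$ to $\infty$, $\Gamma$ decreases from $1$ to $0$, and $\Gamma\sqrt L$ increases from $4$ to $27/4$. Hence
$$\frac4{\sqrt L}<\Gamma(L)<\min\Big\{1,\frac{27}{4\sqrt L}\Big\}.$$

\begin{theorem}\label{Th-ex}
Let $a>0$, $\kappa\in\R$, $k>-1$ and $2<p<\infty$. Suppose that either
\begin{enumerate}
\item[\rm(i)] $1\le\varrho_1<\infty$, $1\le\varrho_2\le\infty$ and $p>p^*$; or
\item[\rm(ii)] $L>16$ and $1-2/p>\Gamma(L)$.
\end{enumerate}
Then there is a Problem {\rm(G)} with $n=2$, an irreducible chain, and coefficients depending only on the regime, with the following properties. It satisfies {\rm(H1)} and {\rm(A2)} in case {\rm(i)}, and {\rm(H2)} and {\rm(A3)} in case {\rm(ii)}. For $\sigma=\sigma^0=0$, $\alpha_0=1$ and a suitable $X_0\in\R^2$, its equilibrium satisfies
\begin{equation}\label{blow}
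\e^{p\kappa s/2}\,\E|\BX_s|^p\to\infty\qquad\text{exponentially as }s\to\infty .
\end{equation}
In particular, its Hamiltonian system is not $L^p$-stable. Two regimes suffice in case {\rm(ii)}, and in case {\rm(i)} when $\varrho_1\le\varrho_2$.
\end{theorem}

Since $\Gamma(L)\to0$, every $p>2$ is covered. The chain will be the cycle $1\to2\to\dots\to m_0\to1$, leaving state $i$ at rate $\lambda_i$. Given matrices $\sA_i$ with $\sA_i+\sA_i^\top=-2aI$ and symmetric $G_i,H_i\ge0$, we take in regime $i$
\begin{equation}\label{data}
A=\sA_i-\tfrac\kappa2I,\quad B=G_i^{1/2},\quad Q=H_i,\quad\bar Q=0,\quad R=I,\quad\bar R=kI .
\end{equation}
Then $G^1=G^2=G_i$ and $H^1=H^2=H_i$. The associated Riccati system, with indices modulo $m_0$, is
\begin{equation}\label{Ric}
\sA_i^\top P_i+P_i\sA_i-P_iG_iP_i+H_i+\lambda_i(P_{i+1}-P_i)=0,\qquad F_i:=\sA_i-G_iP_i .
\end{equation}
Let $\Phi(s,r)$ be the transition matrix of $F_{\alpha_s}$.

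The first lemma makes regime $1$ repulsive. We identify $\R^2$ with $\mathbb C$, so that $e_1=1$, and identify a complex number with the matrix of multiplication by it.

\begin{lemma}\label{Le-rep}
Let $b>a$, and let $G^\circ,H^\circ\ge0$ be symmetric $2\times2$ matrices. Put $\mathsf g=G^\circ e_1$ and $\mathsf h=H^\circ e_1$. Suppose that $\mathsf h\neq0$ and that
$$\mu^2=1+\mathsf g\mathsf h/b^2,\qquad\re\mu>0,\qquad\frac b{b-a}\re\mu<1-\frac2p .$$
Let $\lambda_1=2(b-a)$, $\sA_1=-a+\ii b\im\mu$ and $H_1+\lambda_1P_2=H^\circ$. Then there is a rotation $O$ such that, with $G_1=OG^\circ O^\top$, equation \eqref{Ric} for $i=1$ has a symmetric solution $P_1$ for which $F_1-\frac{\lambda_1}2I$ is Hurwitz and $F_1$ has an eigenvalue $\nu>\lambda_1/p$.
\end{lemma}

\begin{proof}
Put $\zeta=\mathsf h/(b(1+\mu))$ and $O=\zeta/|\zeta|$. Then $G_1\zeta=\mathsf g\zeta=b(\mu-1)$. With $A^\circ=-b+\ii b\im\mu$, the equation for $P_1$ is
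$$A^{\circ\top}P_1+P_1A^\circ-P_1G_1P_1+H^\circ=0 .$$
Since $A^\circ$ is Hurwitz and $G_1,H^\circ\ge0$, the classical theory \cite{LR} gives a symmetric solution for which $A^\circ-G_1P_1=F_1-\frac{\lambda_1}2I$ is Hurwitz. Its graph is the stable invariant subspace of the Hamiltonian matrix. Now
$$\begin{pmatrix}A^\circ&-G_1\\-H^\circ&-A^{\circ\top}\end{pmatrix}\begin{pmatrix}1\\\zeta\end{pmatrix}
=\begin{pmatrix}-b+\ii b\im\mu-b(\mu-1)\\-b(1+\mu)\zeta+(b+\ii b\im\mu)\zeta\end{pmatrix}
=-b\re\mu\begin{pmatrix}1\\\zeta\end{pmatrix}.$$
This eigenvalue is negative, so $P_1e_1=\zeta$. Hence $F_1e_1=\nu e_1$, where
$$\nu=\frac{\lambda_1}2-b\re\mu=\frac{\lambda_1}2\Big(1-\frac b{b-a}\re\mu\Big)>\frac{\lambda_1}p .\qedhere$$
\end{proof}

The second lemma passes from an absorbing chain to an irreducible one.

\begin{lemma}\label{Le-pert}
Suppose $\lambda_{m_0}=0$, and that \eqref{Ric} has a symmetric solution for which every $F_i-\frac{\lambda_i}2I$ is Hurwitz and $F_1$ has an eigenvalue greater than $\lambda_1/p$. Replace $\lambda_{m_0}$ by $\varepsilon$, and every zero matrix among the $G_i,H_i$ by $\varepsilon I$. For small $\varepsilon>0$, \eqref{Ric} has a symmetric solution such that $\E|\Phi(s,0)|^2$ decays exponentially and $F_1$ has an eigenvalue of real part $\nu>\lambda_1/p$. The game \eqref{data} then satisfies \eqref{blow}.
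\end{lemma}

\begin{proof}
The derivative of \eqref{Ric} with respect to $(P_i)$ is the operator on tuples of symmetric matrices
$$(\mathscr L\Xi)_i=F_i^\top\Xi_i+\Xi_iF_i+\lambda_i(\Xi_{i+1}-\Xi_i).$$
At $\varepsilon=0$ it is block triangular. Its diagonal blocks are the Lyapunov operators of the matrices $F_i-\frac{\lambda_i}2I$, so $\mathscr L$ is Hurwitz. The implicit function theorem gives a solution depending continuously on small $\varepsilon$. By continuity, $\mathscr L$ stays Hurwitz and $F_1$ keeps an eigenvalue of real part $\nu>\lambda_1/p$. The backward Kolmogorov equation gives
$$\E\big[\Phi(s,0)^\top\Phi(s,0)\mid\alpha_0=i\big]=\big(\e^{s\mathscr L}(I,\dots,I)\big)_i,$$
which decays exponentially.

Let $X_s=\e^{-\kappa s/2}\Phi(s,0)X_0$ and $Y_s=P_{\alpha_s}X_s$. These processes lie in $L^{2,\kappa}_\F(0,\infty)$. By It\^o's formula and \eqref{Ric}, they solve the Hamiltonian system. Thus $X=\BX$ is the equilibrium state. Let $\ell\in\mathbb C^2$ be a unit left eigenvector of $F_1$ for the above eigenvalue, and choose $X_0\in\R^2$ with $\ell^\top X_0\ne0$. The chain stays in regime $1$ until time $s$ with probability $\e^{-\lambda_1s}$. Therefore
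\begin{equation}\label{lower}
\e^{p\kappa s/2}\,\E|\BX_s|^p\ge|\ell^\top X_0|^p\,\e^{(p\nu-\lambda_1)s},
\end{equation}
which proves \eqref{blow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th-ex}]
\emph{Step 1. The first regime in case {\rm(i)}.} Let $\theta=\max\{\theta_1,\theta_2\}$. Since $p>p^*$, we can choose $\theta'\in(0,\theta)$ so that $\Theta'=\theta_1+\theta'$ satisfies $\Theta'>\pi/2$ and $\sin\Theta'<1-2/p$. Choose $b>a$ so large that $\frac b{b-a}\sin\Theta'<1-2/p$. For $\psi\in[0,\pi/2)$, the matrix
$$T(\psi)=\frac1{\cos\psi}\begin{pmatrix}\cos^2\psi&\sin\psi\cos\psi\\\sin\psi\cos\psi&1+\sin^2\psi\end{pmatrix}$$
has eigenvalues $(1\pm\sin\psi)/\cos\psi$, and $T(\psi)e_1=\e^{\ii\psi}$. In particular, $T(\theta(\varrho))$ has condition number $\varrho$. Take
$$G^\circ=T(\theta_1),\qquad H^\circ=-2b^2\cos\Theta'\;T(\theta').$$
Then $1+\mathsf g\mathsf h/b^2=1-2\cos\Theta'\,\e^{\ii\Theta'}=-\e^{2\ii\Theta'}$. So Lemma \ref{Le-rep} applies with $\mu=\sin\Theta'-\ii\cos\Theta'$.

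\emph{Step 2. The first regime in case {\rm(ii)}.} With $\tau$ as in \eqref{Gamma}, write $\tau=\cos2\psi$, where $0<\psi<\pi/6$. Let $\Pi$ be the orthogonal projection onto the real line spanned by $\ii\e^{-\ii\psi}$, so that $\Pi e_1=\ii\sin\psi\,\e^{-\ii\psi}$. Take
$$b=a\,\frac{2\tau+1}{2\tau-1},\qquad G^\circ=a\sqrt L\,\Pi,\qquad H^\circ=b\sqrt L\,\Pi .$$
Using $\sin^2\psi=(1-\tau)/2$ and $2\tau=\e^{2\ii\psi}+\e^{-2\ii\psi}$, we find
$$1+\frac{\mathsf g\mathsf h}{b^2}=1-\frac{4\tau^2-1}{2\tau}\e^{-2\ii\psi}=-\frac{\e^{-6\ii\psi}}{2\tau}.$$
Let $\mu=\ii\e^{-3\ii\psi}/\sqrt{2\tau}$. Since $\sin3\psi=(1+2\tau)\sin\psi$,
$$\frac b{b-a}\re\mu=\frac{1+2\tau}2\cdot\frac{\sin3\psi}{\sqrt{2\tau}}=\Gamma(L).$$
So Lemma \ref{Le-rep} applies again.

\emph{Step 3. Two regimes.} In case (ii), and in case (i) with $\varrho_1\le\varrho_2$, take $m_0=2$, $\lambda_2=0$ and
$$\sA_2=-aI,\qquad G_2=0,\qquad H_1=H_2=\frac abH^\circ,\qquad P_2=\frac1{2b}H^\circ .$$
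Then \eqref{Ric} holds for $i=2$, $F_2=-aI$, and $H_1+\lambda_1P_2=H^\circ$. Lemmas \ref{Le-rep} and \ref{Le-pert} yield \eqref{blow}. For small $\varepsilon$, the perturbed matrices satisfy $\cond G_i\le\varrho_1$ and $\cond H_i\le\varrho_2$ in case (i), and $|G_i|,|H_i|\le a\sqrt L$ in case (ii).

\emph{Step 4. Case {\rm(i)} with $\varrho_2<\varrho_1$.} Here additional regimes produce an ill-conditioned $P_2$ from scalar state weights. Take $H_1=0$ and $P_2=H^\circ/\lambda_1$. The condition number $\varrho'$ of $P_2$ is less than $\varrho_1$, because $\theta'<\theta_1$. Choose an integer $J\ge2$ with $(\varrho')^{1+1/J}<\varrho_1$, and let $m_0=J+2$. For a large constant $\Lambda$, put
$$P_{2+j}=\Lambda^jP_2^{\,1-j/J},\qquad0\le j\le J .$$
For $2\le i<m_0$, take
$$\sA_i=-aI,\qquad\lambda_i=1,\qquad H_i=0,\qquad G_i=P_{i+1}P_i^{-2}-(2a+1)P_i^{-1}.$$
These matrices commute, and \eqref{Ric} holds for these $i$. As $\Lambda\to\infty$,
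$$\Lambda^{j-1}G_{2+j}\to P_2^{-1+(j-1)/J},\qquad0\le j<J .$$
So for large $\Lambda$, each of these $G_i$ is positive definite with $\cond G_i\le\varrho_1$, and $F_i=-aI-G_iP_i$ is Hurwitz. In the last regime, $P_{m_0}=\Lambda^JI$ solves \eqref{Ric} with $\sA_{m_0}=-aI$, $\lambda_{m_0}=0$, $G_{m_0}=0$ and $H_{m_0}=2a\Lambda^JI$. Lemmas \ref{Le-rep} and \ref{Le-pert} yield \eqref{blow}, and every perturbed $H_i$ is a multiple of $I$.

In all cases $g=G_{\alpha_s}Y$ and $h=H_{\alpha_s}X$. Hence (A2) or (A3) follows from the inequalities at the end of Section 2.
\end{proof}

We finally add persistent noise to these examples. The chain and the matrices $\sA_i,G_i,H_i$ do not depend on $\kappa$.

\begin{theorem}\label{Th-tail}
Consider any of the games constructed in Theorem \ref{Th-ex}, now with $\sigma=\sigma^0=I$ and $X_0=0$. Let $q=p^*$ in case {\rm(i)}. In case {\rm(ii)}, let $q>2$ satisfy $1-2/q<4/\sqrt L$. There are $\kappa_0\in(0,2a)$ and $c_0>0$ such that, for every $\kappa\in(-\kappa_0,0)$,
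$$\sup_{s\ge0}\E|\BX_s|^q<\infty,\qquad\liminf_{s\to\infty}\PP\big(|\BX_s|>z\big)\ge c_0z^{-p}\quad\text{for all }z\ge1 .$$
\end{theorem}

\begin{proof}
Corollary \ref{Cor} gives $(\E|\Phi(s,r)|^q)^{2/q}\le C\e^{-c(s-r)}$, with constants independent of $\kappa$. Take $\kappa_0=\min\{c,a\}$. Let
$$\mathrm dX_s=\big(F_{\alpha_s}-\tfrac\kappa2I\big)X_s\dd s+\mathrm dW_s+\mathrm dW^0_s,\qquad\BX_s=\E^1X_s .$$
Given $\alpha$, the variables $\BX_s$ and $X_s$ are centered Gaussian with covariances $\Sigma_s$ and $2\Sigma_s$, where
$$\Sigma_s=\int_0^s\e^{-\kappa(s-r)}\Phi(s,r)\Phi(s,r)^\top\dd r .$$
By Minkowski's inequality, $\tr\Sigma_s$ is bounded in $L^{q/2}$ uniformly in $s$. So $X_s$ and $\BX_s$ are bounded in $L^q$. As $\kappa<0$, the pair $(X,P_\alpha X)$ belongs to $L^{2,\kappa}_\F(0,\infty)$. By \eqref{Ric} it solves the Hamiltonian system, so $X$ is the equilibrium state.

Fix $z\ge1$ and put $T=1+\nu^{-1}\log z$, with $\nu$ from Lemma \ref{Le-pert}. Suppose $\alpha\equiv1$ on $[s-T,s]$. Since $|\e^{rF_1}|\ge\e^{\nu r}$,
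$$\tr\Sigma_s\ge\int_{T-1}^T\e^{2\nu r}\dd r\ge z^2 .$$
Then $\Sigma_s$ has an eigenvalue of at least $z^2/2$. Hence $\PP(|\BX_s|>z\mid\alpha)\ge\PP(|\mathcal N|>\sqrt2)$, where $\mathcal N$ is standard normal. Let $\pi_1>0$ be the stationary probability of regime $1$. As $s\to\infty$, the probability that $\alpha\equiv1$ on $[s-T,s]$ tends to
$$\pi_1\e^{-\lambda_1T}=\pi_1\e^{-\lambda_1}z^{-\lambda_1/\nu}\ge\pi_1\e^{-\lambda_1}z^{-p}.\qedhere$$
\end{proof}

\begin{remark}
Both optimization and switching are needed for these tails. Since $A+A^\top=-(2a+\kappa)I<0$, the uncontrolled state has Gaussian tails uniformly in time. If the chain is frozen in any one regime, the equilibrium state is Gaussian. For $k=0$ the examples contain no interaction, so they also limit the moments available for the control problem of \cite[Theorem 5.3]{WX}.
\end{remark}

The examples also say something about the transition rates. The $L^2$ estimates of \cite{WX} do not depend on the generator of $\alpha$, but they leave no uniform margin for misspecifying it. Suppose that the players in Theorem \ref{Th-ex} use their equilibrium feedback while the chain actually leaves regime $1$ at rate $2\lambda_1/p$. The argument for \eqref{lower} shows that $\e^{\kappa s}\E|\BX_s|^2$ then grows exponentially. The relative error in the rate is $1-2/p$, which can be made arbitrarily small.

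Two questions remain. For $L>16$, we do not know whether $\Gamma(L)$ is the exact critical value of $1-2/p$ under (A3). Our positive results also leave aside diffusion coefficients that depend on the state or the control.

\end{document}
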